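# Generic Superlinear Convergence in Proximal Decomposition, at the Best Possible Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive decoupling and the proximal method of multipliers are known to converge linearly for almost every solvable canonical perturbation of a finite-dimensional convex or monotone problem. Guarantees of superlinear convergence have called either for growing proximal parameters, which decomposition does not allow, or for extra regularity of the problem. Here neither is assumed. A randomized Newton-type procedure is introduced that solves the usual subproblems, with fixed parameters and the usual kind of stopping criterion, and changes only the points at which they are posed. It converges whenever a solution exists. For every maximal monotone linkage problem and almost every solvable perturbation of it, the error after $k$ subproblems is at most $k^{-k/2+o(k)}$ with probability one.

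This rate cannot be improved. For any method that relies on proximal steps with bounded parameters, randomized or not, there is a strongly convex function with Lipschitz gradient on which the error is at least $k^{-k/2-o(k)}$ for almost every perturbation. In every fixed dimension, the generic cost of accuracy $\epsilon$ on the hardest problems is therefore $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ subproblems as $\epsilon\to0$.

**Keywords:** *convex optimization, progressive decoupling, proximal method of multipliers, proximal point algorithm, generic superlinear convergence, stopping criteria, square functions, complexity lower bounds, maximal monotone mappings.*

## 1 Introduction

The proximal point algorithm [13] underlies the proximal method of multipliers (PMM) [14], Spingarn's method of partial inverses [20], progressive hedging [17] and progressive decoupling [15]. Rockafellar [16] recently gave the PMM and progressive decoupling a common convergence theory, with variable metrics and inexact steps. A notable feature of that theory is that its regularity assumption comes free of charge, in a sense: linear convergence prevails for almost every solvable perturbation of the problem [16, Theorems 5.2 and 5.3].

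The PMM can be made superlinear by sending its parameter $c_k$ to infinity, at the price of ever harder subproblems. Progressive decoupling lacks even that option. It corresponds to $c_k\equiv1$, and changing its own parameter only trades primal progress against dual progress. In [16], the hope is expressed that information gathered during the computations might eventually be put to use in adjusting the steps.

This paper determines how much such information can achieve generically. The decoupled subproblems always carry enough of it for superlinear convergence. They carry enough for one particular rate, $k^{-k/2}$, and in general for no more.

**Linkage framework.** Let $H$ be a Hilbert space of finite dimension $N$, let $S$ be a subspace, and let $M:H\rightrightarrows H$ be maximal monotone. For parameters $(\bar v,\bar u)\in S\times S^\perp$, the linkage problem is to

$$\text{find } \bar z\in S,\ \bar w\in S^\perp \text{ with } \bar w\in M_{\bar v,\bar u}(\bar z),\quad\text{where } M_{\bar v,\bar u}(z)=M(z+\bar u)-\bar v. \tag{1.1}$$

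When $M=\partial\varphi$ for a closed proper convex function $\varphi$, this is the primal-dual optimality condition for minimizing $\varphi(z+\bar u)-\langle\bar v,z\rangle$ over $z\in S$. The word *generic* will always mean "for Lebesgue-almost every choice of the parameters." The mapping $M$ itself is arbitrary.

**Algorithm framework.** Fix a self-adjoint, positive-definite $J$ that maps $S$ and $S^\perp$ into themselves, and let $P_S$ and $P_S^\perp$ be the projections on these subspaces. A progressive decoupling step from $(z,w)\in S\times S^\perp$ is

$$\hat z=(M_{\bar v,\bar u}+J)^{-1}(w+Jz),\qquad z^+=P_S\hat z,\qquad w^+=w-JP_S^\perp\hat z. \tag{1.2}$$

The calculation of $\hat z$ is the *subproblem*, and it will be our unit of cost. It splits into independent pieces when $M$ is separable and $J=rI$, as in progressive hedging. The PMM with fixed parameters $c,B,C$, in the doubled minimization format of [16], is the case

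$$H=\mathbb R^n\times\mathbb R^m,\qquad S=\mathbb R^n\times\{0\},\qquad M=\partial\varphi,\qquad J=\operatorname{diag}(c^{-1}B,\,cC). \tag{1.3}$$

**Source of the exponent.** After a change of coordinates, (1.2) takes the form $s\mapsto s-G(s)$ for a Lipschitz mapping $G$. Generically $G$ has a nonsingular derivative at the solution, in line with Mignot's theorem [10]. That makes bare superlinear convergence fairly easy to obtain, but it supplies no rate.

The rate comes from a finer fact. At almost every point, the relative errors of affine approximation of a Lipschitz mapping on the balls of radius $2^{-j}$ are *square summable* over $j$. A Newton step multiplies the error by roughly one of these numbers, and a product of $k$ distinct terms of a square summable sequence is at most $(\mathrm{const}/k)^{k/2}$.

Two obstacles have to be overcome. The approximation errors are controlled only in mean square, so trial points will be displaced at random. And the best linear model drifts as the radius shrinks, so it must be renewed, yet rarely enough that the dimension stays out of the exponent.

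**Relation to earlier work.** Newton-type acceleration of proximal iterations has a long history. Chen and Fukushima [3] and Burke and Qian [2] developed secant updates, with superlinear convergence under semismoothness or second-order remainder conditions at the solution. Semismooth Newton methods follow Qi and Sun [12]. Themelis and Patrinos [21] combined Broyden steps with a global safeguard and proved superlinear convergence under strengthened differentiability assumptions.

More recently, Zaupa and Johansson [22] obtained local superlinear convergence of an adaptive ADMM after identification of the active constraints. Zhang, Gao and Udell [23] learn a preconditioner that acts outside the splitting step, as our matrix does. Li, Rockafellar and Sun [9] extend the linear convergence theory to semidefinite proximal terms. Rates of the form $k^{-k/2}$ are known for quasi-Newton methods on strongly convex functions with Lipschitz Hessians [18], [7]. None of this work gives a superlinear rate that is generic for every monotone problem.

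Several ingredients are borrowed. Reusing one Jacobian for several steps is Shamanskii's idea [19], and accepting trial points by a residual test is in the spirit of [21]. The square summability is a version of theorems of Dorronsoro [4] and Jones [8], and we include a short proof of the version needed. Random functions have served before in the complexity theory of scalar equations, as in [6] and [11]. What is new, to our knowledge, is the rate $k^{-k/2}$ without any assumption of smoothness, together with the matching lower bound.

**Scope.** The results are asymptotic. The index from which the estimates hold depends on the problem, its dimension and the random draws. The procedure also factors an $N\times N$ matrix once per cycle, and that work is not counted. No claim is made about performance at moderate accuracy.

**Plan of the paper.** Section 2 describes the procedure and states the central results. Section 3 proves the convergence assertions, and Section 4 applies them to progressive decoupling and the PMM. Section 5 proves that the rate is the best possible.

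## 2 Algorithmic platform and statement of central results

A mapping $G:\mathbb R^N\to\mathbb R^N$ is *firmly nonexpansive* if $2G-I$ is nonexpansive. Then $G$ and $P=I-G$ are both nonexpansive, and $P$ is the resolvent of a maximal monotone mapping [1]. We seek a zero of $G$. One evaluation of $G$ stands for one subproblem, and the plain proximal point step is $s\mapsto P(s)$.

The procedure runs in cycles, which it is convenient to index by $\nu=3,4,\dots$. With natural logarithms, set

$$m_\nu=\lceil\log\nu\rceil,\qquad \delta_\nu=\frac{(\log\nu)^3}{25\sqrt\nu}, \tag{2.1}$$

so that $m_\nu\ge2$ and $\delta_\nu<\frac12$. Choose tolerances $\varepsilon_\nu\in[0,\frac12]$ with $\sum_\nu\varepsilon_\nu<\infty$. In cycle $\nu$, an evaluation at a point $q$ may return any vector $\tilde G(q)$ satisfying

$$|\tilde G(q)-G(q)|\le\varepsilon_\nu\min\{1,|\tilde G(q)|\}. \tag{2.2}$$

This is the type of criterion under which linear convergence is proved in [16]. The errors may depend measurably on the whole past, but not on random draws yet to be made. From (2.2) we get

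$$(1-\varepsilon_\nu)|\tilde G(q)|\le|G(q)|\le(1+\varepsilon_\nu)|\tilde G(q)|,\qquad|\tilde G(q)-G(q)|\le2\varepsilon_\nu|G(q)|. \tag{2.3}$$

**Algorithm 1: proximal iteration with randomized chord steps.** *Start from any $s^3$. In cycle $\nu$, write $m=m_\nu$ and $\delta=\delta_\nu$. Each $\xi_i$ below is drawn when needed, independently and uniformly from the unit ball, except that $\xi_m=0$.*

1. *Evaluate $r=r_\nu=|\tilde G(s^\nu)|$. If $r=0$, stop.*
2. *Put $q_0=s^\nu+r\xi_0$. With the coordinate vectors $e_1,\dots,e_N$, form the matrix $\hat A$ whose columns are $[\tilde G(q_0+re_l)-\tilde G(q_0)]/r$.*
3. *If $\hat A$ is nonsingular, then for $i=1,\dots,m$ put*
$$p_i=q_{i-1}-\hat A^{-1}\tilde G(q_{i-1}),\qquad q_i=p_i+\delta^ir\,\xi_i, \tag{2.4}$$
*and evaluate $\tilde G(q_i)$.*
4. *Call $q_i$, for $i\ge1$, admissible if $|\tilde G(q_i)|\le r/2$ and $|q_i-s^\nu|\le\sqrt r$. Let $q^*$ be the first admissible point having the least $|\tilde G|$, or $q^*=s^\nu$ if there is none. Put $s^{\nu+1}=q^*-\tilde G(q^*)$.*

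A cycle takes $N+2+m_\nu$ evaluations when $\hat A$ is nonsingular, and fewer otherwise. We write $s^{[k]}$ for the latest point $s^\nu$ available after $k$ evaluations in total. If the algorithm stops, it does so at a zero of $G$, and both sequences are then regarded as constant.

**Theorem 2.1** (global convergence)**.** *If $G$ is firmly nonexpansive and has a zero, then $s^\nu$ converges to a zero of $G$, for every starting point and every outcome of the random draws.*

Perturbations of a problem will enter as shifts in the argument and the value of a fixed mapping.

**Theorem 2.2** (generic superlinear convergence)**.** *Let $R:\mathbb R^N\to\mathbb R^N$ be firmly nonexpansive. For almost every $b$ in the range of $R$, and every $a\in\mathbb R^N$, the mapping $G(s)=R(s+a)-b$ has a unique zero $\bar s$. From any starting point, Algorithm 1 then has the following properties.*

(a) *For every outcome of the draws, either it stops at $\bar s$ or $|s^{\nu+1}-\bar s|/|s^\nu-\bar s|\to0$.*

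(b) *With probability one,*

$$|s^{[k]}-\bar s|\le\left(\frac{(\log k)^4}{\sqrt k}\right)^{k}\quad\text{for all large }k. \tag{2.5}$$

The lower bound needs only one variable. Let $\mathcal C$ be the class of differentiable convex functions $f$ on $\mathbb R$ for which all difference quotients of $f'$ lie in $[\frac12,1]$. The task is to find the minimizer $\bar x$ of $f(x)-bx$, where $b$ is known and $f$ is not.

Fix $\bar c<\infty$. A *query* is a pair $(\zeta,c)$ with $\zeta\in\mathbb R$ and $0\le c\le\bar c$. Its *answer* consists of the point $x$ satisfying

$$x+c\,(f'(x)-b)=\zeta, \tag{2.6}$$

together with $f(x)$, $f'(x)$ and, if it exists, $f''(x)$. Thus $c>0$ gives an exact proximal step, while $c=0$ gives an evaluation at $\zeta$. A *method* chooses each query as a measurable function of $b$, a random seed and the earlier answers. In the same way it produces an estimate $\hat x^k$ from the first $k$ answers.

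**Theorem 2.3** (no better rate is possible)**.** *For every $\bar c<\infty$ and every method, there is an $f\in\mathcal C$ such that, for almost every $b\in\mathbb R$ and with probability one over the seed,*

$$|\hat x^k-\bar x|\ge\left(\frac1{\sqrt k\,(\log k)^7}\right)^{k}\quad\text{for all large }k. \tag{2.7}$$

Some restriction on $c$ is unavoidable, since the solution of (2.6) tends to $\bar x$ as $c\to\infty$. In both (2.5) and (2.7), the logarithm of the bound is $-(\frac12+o(1))\,k\log k$. It reaches $\log\epsilon$ when

$$k=(2+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}. \tag{2.8}$$

## 3 Derivation from a square-function estimate

We begin with the global result, which uses nothing about the chord steps except the admissibility test.

**Proof of Theorem 2.1.** Suppose the algorithm does not stop. Nonexpansivity of $P$ gives $|G(P(q))|=|P(q)-P(P(q))|\le|G(q)|$. By (2.2), the point $s^{\nu+1}$ is within $\varepsilon_\nu\min\{1,|\tilde G(q^*)|\}$ of $P(q^*)$. Since $G$ is nonexpansive, (2.3) yields

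$$r_{\nu+1}\le\frac{1+2\varepsilon_\nu}{1-\varepsilon_{\nu+1}}\,|\tilde G(q^*)|\le4\,|\tilde G(q^*)|. \tag{3.1}$$

The fractions in (3.1) are at least 1 and have a finite product. Also, $|\tilde G(q^*)|\le r_\nu/2$ in cycles having an admissible point, and $|\tilde G(q^*)|=r_\nu$ in the others. Hence, in the $i$th cycle having an admissible point, $r_\nu$ is at most a constant times $2^{-i}$.

It follows that the distances $|q^*-s^\nu|$, which are at most $\sqrt{r_\nu}$ in those cycles and 0 in the others, are summable. So are the quantities

$$|s^{\nu+1}-P(s^\nu)|\le\varepsilon_\nu+|q^*-s^\nu|.$$

By [13, Theorem 1], the iteration of a resolvent with summable errors converges to a fixed point whenever there is one. □

The property behind the rate is the following. Below, $\|\cdot\|$ is the operator norm and $\operatorname{avg}$ is the average with respect to Lebesgue measure.

**Definition 3.1.** A zero $\bar s$ of a Lipschitz mapping $G$ is *square-regular* if $G$ is differentiable at $\bar s$ with nonsingular derivative, and there are matrices $A_0,A_1,\dots$ such that $\sum_j\theta_j<\infty$, where

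$$\theta_j=\|A_{j+1}-A_j\|^2+4^j\operatorname*{avg}_{|h|\le2^{-j}}|G(\bar s+h)-A_jh|^2. \tag{3.2}$$

The matrices have to be allowed to depend on the radius. Nothing is assumed about the speed at which they converge.

**Theorem 3.2** (square-regularity is generic)**.** *Let $R:\mathbb R^N\to\mathbb R^N$ be Lipschitz continuous. For almost every $b$, all zeros of $R-b$ are square-regular.*

**Proof.** First let $F$ be Lipschitz with compact support. Let $A_j(\zeta)$ be the Jacobian at $\zeta$ of the Gaussian smoothing of $F$ that multiplies the Fourier transform $\hat F(\eta)$ by $e^{-t_j^2}$, where $t_j=2^{-j}|\eta|$.

For fixed $h$ with $|h|\le2^{-j}$, the function $\zeta\mapsto F(\zeta+h)-F(\zeta)-A_j(\zeta)h$ has Fourier transform $\mu\hat F$, with

$$\mu=e^{ih\cdot\eta}-1-i(h\cdot\eta)\,e^{-t_j^2}.$$

We have $|\mu|\le2t_j^2$ when $t_j\le1$, and $|\mu|\le3$ when $t_j\ge1$. Therefore

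$$4^j|\mu|^2\le9|\eta|^2\min\{t_j^2,t_j^{-2}\}.$$

The squared multiplier associated with $A_{j+1}-A_j$ is

$$|\eta|^2\big(e^{-t_j^2/4}-e^{-t_j^2}\big)^2\le2|\eta|^2\min\{t_j^2,t_j^{-2}\}.$$

Moreover $\sum_j\min\{t_j^2,t_j^{-2}\}\le\frac83$. Let $\theta_j(\zeta)$ denote the quantity (3.2) for $F-F(\zeta)$ at its zero $\zeta$. The theorems of Plancherel and Tonelli now give

$$\int\sum_j\theta_j(\zeta)\,d\zeta\le30\int\|\nabla F(\zeta)\|_{\rm Frob}^2\,d\zeta<\infty.$$

Thus the series converges for almost every $\zeta$. Taking for $F$ the product of $R$ with cutoff functions equal to 1 on larger and larger balls, we get the same conclusion for $R$.

Let $E_0$ be the set of points where the summability condition fails for $R$ or where $R$ is not differentiable. It is null by the above and Rademacher's theorem. Then $R(E_0)$ is null, because $R$ is Lipschitz. Let $E_1$ be the set where the derivative exists and is singular. By the area formula [5], the measure of $R(E_1)$ is at most $\int_{E_1}|\det\nabla R|=0$. Every $b$ outside $R(E_0\cup E_1)$ has the asserted property. □

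**Theorem 3.3** (convergence at a square-regular zero)**.** *If $G$ is firmly nonexpansive and has a square-regular zero $\bar s$, then that zero is unique, and conclusions* (a) *and* (b) *of Theorem 2.2 hold.*

**Proof.** The zeros of $G$ are the fixed points of a nonexpansive mapping, so they form a convex set. Since $\bar s$ is isolated, it is the only one. Translate so that $\bar s=0$. Theorem 2.1 gives $s^\nu\to0$, and only outcomes in which the algorithm does not stop need attention. Put

$$A=\nabla G(0),\qquad\kappa=2\|A^{-1}\|\ge2,\qquad K=\kappa+2,\qquad L_\nu=(\log\nu)^2.$$

*Step 1: what differentiability gives.* As $q\to0$ and $\nu\to\infty$, we have $\tilde G(q)=Aq+o(|q|)$, uniformly over the errors permitted by (2.2). The estimates in this step are likewise uniform over the errors and draws, as $s^\nu\to0$ and $\nu\to\infty$.

First, $|s^\nu|\le\kappa r$ and $r\le2|s^\nu|$. The $N+1$ points used to form $\hat A$ therefore have norm at most $Kr$, so $\hat A=A+o(1)$. Next,

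$$p_1=\hat A^{-1}\big(\hat Aq_0-\tilde G(q_0)\big)=o(r).$$

Because $\delta_\nu\to0$, also $q_1=o(r)$. Then $q_1$ is admissible, and (3.1) gives $r_{\nu+1}=o(r_\nu)$. This proves (a).

By the uniformity, there are nonrandom $\nu_*$ and $d_*>0$ with the following property. Call cycle $\nu$ *local* if $\nu\ge\nu_*$ and $0<|s^\nu|\le d_*$. Then every local cycle has

$$|s^\nu|\le\kappa r,\qquad Kr\le\sqrt r,\qquad\|\hat A^{-1}\|\le\kappa,\qquad r_{\nu+1}\le r_\nu/2. \tag{3.3}$$

We take $\nu_*\ge8$ large enough that also $m_\nu\log_2(1/\delta_\nu)+1\le L_\nu$ for $\nu\ge\nu_*$. Along each outcome under consideration, all cycles are eventually local.

*Step 2: good cycles.* In a local cycle, put $\rho_i=\delta^ir$, and define integers $j_i\ge0$ by

$$K\rho_i\le2^{-j_i}<2K\rho_i\qquad(i=0,\dots,m).$$

They increase strictly with $i$, and $j_m-j_0\le L_\nu$. Put $\gamma=\delta/(9K^3\sqrt N)$. Call the cycle *good* if the following four conditions hold, and *bad* otherwise.

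- (i) $\varepsilon_\nu\le\gamma$.
- (ii) $\|A_{j_i}-A_{j_0}\|\le\gamma$ for $0\le i<m$.
- (iii) $|G(q)-A_{j_0}q|\le\gamma\rho_0$ at the $N+1$ points $q$ used to form $\hat A$.
- (iv) $|G(q_i)-A_{j_i}q_i|\le\gamma\rho_i$ for each $i$ with $1\le i<m$ and $|p_i|\le\rho_i$.

Suppose the cycle is good. Any point $q$ covered by (iii), with $i=0$, or by (iv) has $|q|\le K\rho_i$. By (i), (ii) and (2.3), it satisfies

$$|\tilde G(q)-A_{j_0}q|\le(2K+1+K)\gamma\rho_i\le4K\gamma\rho_i. \tag{3.4}$$

In particular $\|\hat A-A_{j_0}\|\le8K\sqrt N\gamma$. Whenever $q_i$ is one of these points,

$$|p_{i+1}|=\big|\hat A^{-1}(\hat Aq_i-\tilde G(q_i))\big|\le\kappa\big(8K^2\sqrt N+4K\big)\gamma\rho_i\le\rho_{i+1}.$$

Induction from $q_0$ shows that $|p_i|\le\rho_i$ for $i=1,\dots,m$. Hence $|q_m|\le\delta^mr$ and $|\tilde G(q_m)|\le2\delta^mr\le r/2$. Also $|q_m-s^\nu|\le Kr\le\sqrt r$, so $q_m$ is admissible. By (3.1),

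$$r_{\nu+1}\le8\,\delta_\nu^{m_\nu}\,r_\nu\quad\text{in a good cycle.} \tag{3.5}$$

*Step 3: the chance of a bad cycle.* Let $\mathcal F_\nu$ describe the history up to and including the evaluation of $r_\nu$. It determines whether the cycle is local. If so, it determines

$$I_\nu=\{j_0,j_0+1,\dots,j_m\},\qquad\Theta_\nu=\sum_{j\in I_\nu}\theta_j.$$

By the Cauchy–Schwarz inequality, (ii) can fail only if $L_\nu\Theta_\nu>\gamma^2$.

Consider a point $q$ in (iii) or (iv). Given the history before the corresponding draw $\xi_i$, it is uniformly distributed in a ball of radius $\rho_i$ that lies within distance $2^{-j_i}$ of the origin. Comparing volumes, we find that its conditional expectation obeys

$$\mathbb E\,|G(q)-A_{j_i}q|^2\le(2K)^{N+2}\rho_i^2\,\theta_{j_i}.$$

By Markov's inequality, the conditional probability that (iii) or (iv) fails is at most $(N+1)(2K)^{N+2}\Theta_\nu/\gamma^2$. Finally, (i) fails only if $\varepsilon_\nu^2>\gamma^2$. Altogether, in a local cycle,

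$$\mathbb P(\text{bad}\mid\mathcal F_\nu)\le C\,\delta_\nu^{-2}\,(L_\nu\Theta_\nu+\varepsilon_\nu^2), \tag{3.6}$$

where $C$ depends only on $K$ and $N$.

*Step 4: bad cycles are rare.* Once all cycles are local, $j_0=j_0(\nu)$ grows by at least 1 per cycle, because of (3.3). Fix $j$, and let $\nu_1$ be the first of these cycles having $j\in I_{\nu_1}$. Any later cycle $\nu$ having $j\in I_\nu$ satisfies

$$\nu-\nu_1\le j_0(\nu)-j_0(\nu_1)\le j-j_0(\nu_1)\le L_{\nu_1}.$$

The sum of $1/L_\nu$ over all such cycles is thus at most 2. Since $\sum_j\theta_j<\infty$, we conclude that, along every outcome,

$$\sum_{\nu\text{ local}}\Theta_\nu/L_\nu<\infty. \tag{3.7}$$

Let $X_\nu=L_\nu/\nu$ if cycle $\nu$ is local and bad, and $X_\nu=0$ otherwise. We have $\delta_\nu^{-2}=625\,\nu/L_\nu^3$, so (3.6) gives, in local cycles,

$$\mathbb E[X_\nu\mid\mathcal F_\nu]\le625\,C\,(\Theta_\nu/L_\nu+\varepsilon_\nu^2).$$

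By (3.7), these conditional expectations have a finite sum. Therefore $\sum_\nu X_\nu<\infty$ with probability one. (To see this, stop the series just before the sum of the conditional expectations exceeds a given integer. The stopped series has finite mean, and along each outcome some integer causes no stopping.)

Since $L_\nu/\nu$ decreases for $\nu\ge8$, the number of bad cycles before cycle $\nu$ is $O(\nu/L_\nu)$.

*Step 5: counting evaluations.* A bad local cycle $\mu<\nu$ still reduces $r_\mu$. Relative to (3.5), it forfeits at most $m_\mu\log(1/\delta_\mu)\le L_\nu$ in the logarithm. Hence, with probability one,

$$\log(1/r_\nu)\ge\sum_{\mu<\nu}m_\mu\log(1/\delta_\mu)-O(\nu).$$

Put $\Sigma_\nu=\sum_{\mu<\nu}m_\mu$. From (2.1) and the inequality $\sum_{\mu<\nu}\log(\nu/\mu)\le\nu$, we obtain

$$\log(1/r_\nu)\ge\Sigma_\nu\big(\tfrac12\log\nu-3\log\log\nu\big)-O(\nu\log\nu).$$

If $s^\nu$ is the latest point available after $k$ evaluations, then $k=\Sigma_\nu+O(\nu)$ and $k\sim\nu\log\nu$. In particular $\log\nu=\log k-\log\log k+o(1)$, and so

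$$\log(1/r_\nu)\ge k\big(\tfrac12\log k-\tfrac72\log\log k\big)-O(k).$$

Together with $|s^\nu|\le\kappa r_\nu$, this implies (2.5). □

**Proof of Theorem 2.2.** Square-regularity is unaffected by translating the argument. Apply Theorem 3.2 to $R$, and then Theorem 3.3 to $G$. □

**Remark 3.4** (smoother problems). The random displacements do not keep the algorithm from profiting when more regularity is present. Suppose that the evaluations are exact and that $G(s)=As+O(|s|^2)$ near the zero $\bar s=0$, with $A$ nonsingular.

Then $\hat A=A+O(r)$, and $|q_i|\le Kr$ implies $p_{i+1}=O(r^2)$. For small $r$ this implies in turn $|q_{i+1}|\le Kr$. Since $q_m=p_m$, we get $r_{\nu+1}=O(r_\nu^2)$. If $G$ is affine near its zero, the same argument eventually gives $q_m=0$, and the algorithm stops.

## 4 Application to progressive decoupling and the PMM

Return to the linkage problem (1.1). The square root $J^{1/2}$ preserves $S$ and $S^\perp$, so pairs $(z,w)\in S\times S^\perp$ correspond one-to-one to the vectors

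$$s=J^{1/2}z+J^{-1/2}w\in H,\qquad|s|^2=\|z\|_J^2+\|w\|_{J^{-1}}^2, \tag{4.1}$$

where $\|z\|_J^2=\langle z,Jz\rangle$. Let $s^+$ correspond to the pair $(z^+,w^+)$ in (1.2), and define $G(s)=s-s^+$. Evaluating $G$ amounts to solving one subproblem.

An approximate solution $\hat z$ of that subproblem yields, through the same update formulas, an approximate pair $(z^+,w^+)$ and hence a vector $\tilde G(s)$. The stopping criterion in cycle $\nu$ will be

$$\operatorname{dist}_{J^{-1}}\big(0,\ M_{\bar v,\bar u}(\hat z)+J(\hat z-z)-w\big)\le\varepsilon_\nu\min\Big\{1,\ \sqrt{\|z^+-z\|_J^2+\|w^+-w\|_{J^{-1}}^2}\Big\}. \tag{4.2}$$

Apart from a factor of 2, this is the criterion in [16, Theorem 4.1].

**Theorem 4.1** (generic superlinear convergence in progressive decoupling)**.** *Let $M$ be maximal monotone, let $J$ be fixed as in (1.2), and let $\Omega$ be the set of $(\bar v,\bar u)\in S\times S^\perp$ for which (1.1) has a solution. Apply Algorithm 1 to $G$ under the criterion (4.2), from any starting point. Let $(z^{[k]},w^{[k]})$ be the pair corresponding to $s^{[k]}$.*

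(a) *For every $(\bar v,\bar u)\in\Omega$, these pairs converge to a solution of (1.1).*

(b) *For almost every $(\bar v,\bar u)\in\Omega$, the solution $(\bar z,\bar w)$ is unique and, with probability one,*

$$\sqrt{\|z^{[k]}-\bar z\|_J^2+\|w^{[k]}-\bar w\|_{J^{-1}}^2}\le\left(\frac{(\log k)^4}{\sqrt k}\right)^{k}\quad\text{for all large }k.$$

*In particular, by (1.3), these conclusions hold for the PMM subproblems of any closed proper convex function $\varphi$, with fixed $c$, $B$ and $C$.*

**Proof.** Let $Q=(I+J^{-1/2}MJ^{-1/2})^{-1}$, which is firmly nonexpansive, and define

$$R(s)=P_S(s-Q(s))+P_S^\perp Q(s).$$

Then $2R-I=(P_S-P_S^\perp)(I-2Q)$ is nonexpansive, so $R$ is firmly nonexpansive.

Put $b=J^{-1/2}\bar v+J^{1/2}\bar u$. This correspondence is a linear isomorphism from $S\times S^\perp$ onto $H$. Since $w+Jz=J^{1/2}s$, the exact solution of the subproblem satisfies

$$J^{1/2}\hat z=Q(s+b)-P_S^\perp b.$$

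The updates in (1.2) give

$$G(s)=P_S(s-J^{1/2}\hat z)+P_S^\perp J^{1/2}\hat z=R(s+b)-b. \tag{4.3}$$

Moreover $G(s)=0$ if and only if $\hat z=z$, which means that $(z,w)$ solves (1.1). Thus $\Omega$ corresponds to the range of $R$.

It remains to verify (2.2). Let $\hat z'$ be an approximate solution, and let $e\in M_{\bar v,\bar u}(\hat z')+J(\hat z'-z)-w$. Monotonicity gives $\langle e,\hat z'-\hat z\rangle\ge\|\hat z'-\hat z\|_J^2$, and therefore $\|\hat z'-\hat z\|_J\le\|e\|_{J^{-1}}$. By the first equation in (4.3),

$$|\tilde G(s)-G(s)|=\|\hat z'-\hat z\|_J.$$

The square root in (4.2) equals $|\tilde G(s)|$. So (4.2) implies (2.2), and Theorems 2.1 and 2.2 apply. □

Part (b) has content when $\Omega$ has nonempty interior. By [16, Theorem 5.3], that is so exactly when at least one problem in the family has a nonempty, bounded solution set. The hypothesis is therefore the same as for generic *linear* convergence in [16].

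Theorem 2.2 also bears on gradient methods. If a convex function $f$ on $\mathbb R^N$ has a $\lambda$-Lipschitz gradient, then $\lambda^{-1}\nabla f$ is firmly nonexpansive by the Baillon–Haddad theorem [1]. For almost every $b$ such that $f(x)-b\cdot x$ has a minimizer, Algorithm 1 thus attains (2.5) with gradient evaluations alone. Theorem 2.3, with $\bar c=0$, shows that the exponent is the best possible there as well.

## 5 Optimality of the rate

The hard function will be chosen at random, from a distribution that does not depend on the method. The inverse of its derivative receives a small, independent wrinkle at each of a sequence of scales. The sizes of the wrinkles are barely square summable. With few exceptions, a method must spend one query on each scale.

**Construction.** For $t\ge3$, put

$$\beta_t=\frac1{\sqrt t\,\log t},\qquad d_t=4\big\lceil\sqrt t\,(\log t)^6\big\rceil,\qquad\ell_3=1,\qquad\ell_{t+1}=\ell_t/d_t. \tag{5.1}$$

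Then $\beta_t<0.6$ and $\sum_t\beta_t^2<\infty$. The *cells of generation $t$* are the intervals $[i\ell_t,(i+1)\ell_t]$ for integers $i$. To all cells $W$ attach independent random variables $\omega_W$, uniform on $[-1,1]$.

Let $\psi$ be the piecewise linear function on $[0,1]$ with values $0,\frac14,0,-\frac14,0$ at the points $0,\frac14,\frac12,\frac34,1$. Its slopes are $\pm1$ and its integral is 0. Let $\pi(\sigma)=(\sigma-1)(2-\sigma)$.

Start from $\Gamma_3(w)=\frac32w$. Suppose that $\Gamma_t$ is affine on each cell $W=[a,a+\ell_t]$ of generation $t$, with slope $\sigma_W\in(1,2)$. Define

$$\Gamma_{t+1}(w)=\Gamma_t(w)+\beta_t\,\omega_W\,\pi(\sigma_W)\,\ell_t\,\psi\Big(\frac{w-a}{\ell_t}\Big)\quad\text{for }w\in W. \tag{5.2}$$

Because 4 divides $d_t$, this function is affine on the cells of generation $t+1$. Its slopes $\sigma_W\pm\beta_t\omega_W\pi(\sigma_W)$ again lie in $(1,2)$.

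The functions $\Gamma_t$ converge uniformly to a function $\Gamma$ whose difference quotients lie in $[1,2]$. For each cell of generation $t$, the functions $\Gamma$ and $\Gamma_t$ have the same endpoint values and the same integral over the cell.

Let $f$ be the conjugate of the convex function $f^*(w)=\int_0^w\Gamma$. Then $f'=\Gamma^{-1}$, so $f\in\mathcal C$, and $\bar x=\Gamma(b)$. The point answering a query $(\zeta,c)$ is $x=\Gamma(w)$, where $w$ is the unique solution of

$$\Gamma(w)+c\,(w-b)=\zeta. \tag{5.3}$$

We call $w$ the *location* of the query. The whole answer is determined by $w$ and the values of $f^*$ near $w$.

**Proof of Theorem 2.3.**

*Step 1: typical $b$.* Assume that $b$ is not an endpoint of any cell, and let $W_t$ be the cell of generation $t$ that contains it. Let $\psi_t$ be the value of $\psi$ at the relative position, within $W_t$, of the left endpoint of $W_{t+1}$. Call generation $t$ *exceptional* if $|\psi_t|<(\log t)^{-3}$.

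If $b$ is uniform in a cell of generation 3, the probability of this is at most $4(\log t)^{-3}+2/d_t$. These probabilities are summable against the weights $(\log t)/t$. For almost every $b$, the weights of the exceptional generations therefore have a finite sum. The weights decrease, so

$$\text{the number of exceptional generations up to }n\text{ is }O(n/\log n). \tag{5.4}$$

By the Borel–Cantelli lemma, almost every $b$ also satisfies

$$\operatorname{dist}(b,\,\mathbb R\setminus W_n)\ge\ell_n/n^2\quad\text{for all large }n. \tag{5.5}$$

Fix such a $b$. Probabilities now refer to the variables $\omega_W$ and the seed.

*Step 2: information.* Let $\mathcal G_t$ be generated by the seed and by all $\omega_W$ for which $W$ is not contained in $W_t$. These σ-fields increase with $t$. The variable $\omega_t:=\omega_{W_t}$ is independent of $\mathcal G_t$ and measurable with respect to $\mathcal G_{t+1}$.

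The field $\mathcal G_t$ determines $\Gamma_t$, and in particular the slope $\sigma_t:=\sigma_{W_t}$. It also determines $\Gamma$ and $f^*$ outside the interior of $W_t$, since the wrinkles within $W_t$ alter neither the endpoint values nor the integral.

Consequently, for a $\mathcal G_t$-measurable query, $\mathcal G_t$ determines whether the location lies in $W_t$. If the location does not lie there, $\mathcal G_t$ determines the answer.

*Step 3: the wrinkles do not die out.* With signs that depend only on $b$, we have

$$\sigma_{t+1}-1=(\sigma_t-1)(1+\tau_t),\qquad\tau_t=\pm\beta_t\omega_t(2-\sigma_t).$$

The $\tau_t$ are martingale differences with $|\tau_t|\le\beta_t$, so $\sum_t\tau_t$ converges almost surely. Since $\log(1+\tau)\ge\tau-2\tau^2$ for $|\tau|\le0.6$, it follows that $\inf_t(\sigma_t-1)>0$. The same reasoning applies to $2-\sigma_t$. Hence, almost surely,

$$\pi(\sigma_t)\ge1/\log t\quad\text{for all but finitely many }t. \tag{5.6}$$

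*Step 4: hits and misses.* Fix $k$. List the first $k$ queries of the method, followed by infinitely many copies of the query $(\hat x^k,0)$. We go through the generations $t=3,4,\dots$ with one query *pending* at each, beginning with the first in the list.

Generation $t$ is a *hit* if the location of the pending query lies in $W_{t+1}$. That query then remains pending. Otherwise generation $t$ is a *miss*, and the next query in the list becomes pending. By Step 2 and induction, the query pending at generation $t$ is $\mathcal G_t$-measurable, and the outcome at that generation is $\mathcal G_{t+1}$-measurable.

Let $(\zeta,c)$ be pending at generation $t$, and let $a$ be the left endpoint of $W_{t+1}$. By (5.3), a hit requires

$$0\le\zeta-\Gamma(a)-c\,(a-b)\le(2+\bar c)\,\ell_{t+1}.$$

On the other hand,

$$\Gamma(a)=\Gamma_{t+1}(a)=\Gamma_t(a)+\beta_t\,\pi(\sigma_t)\,\ell_t\,\psi_t\,\omega_t.$$

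Given $\mathcal G_t$, this is uniform on an interval of length $2\beta_t\pi(\sigma_t)\ell_t|\psi_t|$.

Let $Y_t$ be the indicator of the event that generation $t$ is a hit, is not exceptional, and has $\pi(\sigma_t)\ge1/\log t$. Then

$$\mathbb P(Y_t=1\mid\mathcal G_t)\le\frac{(2+\bar c)\sqrt t\,(\log t)^5}{2d_t}\le\frac{2+\bar c}{8\log t}.$$

Successive conditioning gives $\mathbb E\exp(\sum_{t\le n}Y_t)\le\exp(C_1n/\log n)$, where $C_1$ depends only on $\bar c$. By Markov's inequality,

$$\mathbb P\Big(\sum_{t\le n}Y_t\ge(C_1+1)\frac n{\log n}\Big)\le e^{-n/\log n}. \tag{5.7}$$

*Step 5: conclusion.* Apply (5.7) to the list belonging to $k$, with

$$n=n_k=k+\Big\lceil\frac{k\log\log k}{\log k}\Big\rceil.$$

The resulting bounds are summable over $k$. Combine the Borel–Cantelli lemma with (5.4) and (5.6), neither of which involves the list. Almost surely, the number of hits for the $k$th list among the generations up to $n_k$ is $O(k/\log k)$.

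For large $k$ there are consequently at least $k+1$ misses among those generations. The query $(\hat x^k,0)$ has then been missed, so its location $w$ lies outside $W_{n+1}$. By (5.5),

$$|\hat x^k-\bar x|=|\Gamma(w)-\Gamma(b)|\ge|w-b|\ge\ell_{n+1}/(n+1)^2.$$

Finally,

$$\log(1/\ell_{n+1})\le n\log d_n=k\big(\tfrac12\log k+\tfrac{13}2\log\log k+O(1)\big).$$

This gives (2.7) almost surely, for almost every $b$. By Fubini's theorem, almost every realization of $f$ has the property claimed. □

The bound carries over to linkage problems in any dimension. It also covers changing metrics, including all those allowed for progressive decoupling in [16].

**Theorem 5.1** (optimality for linkage problems)**.** *Let $S\ne\{0\}$ and $\mu>0$. Consider a measurable, possibly randomized method that knows $(\bar v,\bar u)$ and learns about $M$ only by evaluating mappings $(M_{\bar v,\bar u}+J_k)^{-1}$. It may choose adaptively both the points of evaluation and the self-adjoint mappings $J_k\succeq\mu I$.*

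*Then there is a strongly convex function $\varphi$ with Lipschitz gradient such that the following holds for $M=\nabla\varphi$. For almost every $(\bar v,\bar u)$, with probability one, the error in the method's estimate of $\bar z$ after $k$ evaluations is at least $(\sqrt k\,(\log k)^7)^{-k}$ for all large $k$.*

**Proof.** Choose orthonormal coordinates with $e_1\in S$, and let

$$\varphi(z)=f(z_1)+\tfrac12\sum_{i\ge2}z_i^2,\qquad f\in\mathcal C.$$

Since $\bar u_1=\bar w_1=0$, the solution of (1.1) satisfies $f'(\bar z_1)=\bar v_1$.

In a subproblem, every equation but the first is linear, with coefficients known to the method. Eliminating $z_2,\dots,z_N$ leaves an equation

$$f'(z_1)-\bar v_1+\tau z_1=h,$$

in which $h$ is known and $\tau$ is a Schur complement of $J_k+\operatorname{diag}(0,I)\succeq\mu I$. Hence $\tau\ge\mu$. The subproblem can thus be simulated by one query (2.6), with $b=\bar v_1$ and $c=1/\tau\le1/\mu$.

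Give the remaining coordinates of $(\bar v,\bar u)$ a nondegenerate Gaussian distribution, and regard them as part of the seed. The claim follows from Theorem 2.3 and Fubini's theorem. □

Theorems 4.1 and 5.1 together establish (2.8) as the generic complexity of the linkage problem in terms of subproblems. They also explain why an argument through smoothness could not have served. Apply Theorem 2.3 to Algorithm 1 with exact proximal steps, and compare with Remark 3.4. For the resulting $f\in\mathcal C$, the proximal residual has a second-order remainder at the solution for almost no $b$. Square-regularity, by contrast, holds for almost every $b$.

## References

[1] Bauschke, H. H., and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[2] Burke, J. V., and Qian, M., "On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating," *Mathematical Programming* **88** (2000), 157–181.

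[3] Chen, X., and Fukushima, M., "Proximal quasi-Newton methods for nondifferentiable convex optimization," *Mathematical Programming* **85** (1999), 313–334.

[4] Dorronsoro, J. R., "A characterization of potential spaces," *Proc. Amer. Math. Soc.* **95** (1985), 21–31.

[5] Evans, L. C., and Gariepy, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[6] Graf, S., Novak, E., and Papageorgiou, A., "Bisection is not optimal on the average," *Numerische Mathematik* **55** (1989), 481–491.

[7] Jiang, R., Jin, Q., and Mokhtari, A., "Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence," *Proceedings of the 36th Conference on Learning Theory*, 2023.

[8] Jones, P. W., "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae* **102** (1990), 1–15.

[9] Li, X., Rockafellar, R. T., and Sun, D., "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," arXiv:2609.23519 (2026).

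[10] Mignot, F., "Contrôle dans les inéquations variationnelles elliptiques," *J. Functional Analysis* **22** (1976), 130–185.

[11] Novak, E., Ritter, K., and Woźniakowski, H., "Average-case optimality of a hybrid secant-bisection method," *Mathematics of Computation* **64** (1995), 1517–1539.

[12] Qi, L., and Sun, J., "A nonsmooth version of Newton's method," *Mathematical Programming* **58** (1993), 353–367.

[13] Rockafellar, R. T., "Monotone operators and the proximal point algorithm," *SIAM J. Control Opt.* **14** (1976), 877–898.

[14] Rockafellar, R. T., "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. of Operations Research* **1** (1976), 97–116.

[15] Rockafellar, R. T., "Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity," *Set-Valued and Variational Analysis* **27** (2019), 863–893.

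[16] Rockafellar, R. T., "Generalizations of the proximal method of multipliers in convex optimization," version of 3 July 2023.

[17] Rockafellar, R. T., and Wets, R. J-B, "Scenarios and policy aggregation in optimization under uncertainty," *Math. of Operations Research* **16** (1991), 119–147.

[18] Rodomanov, A., and Nesterov, Y., "Rates of superlinear convergence for classical quasi-Newton methods," *Mathematical Programming* **194** (2022), 159–190.

[19] Shamanskii, V. E., "A modification of Newton's method," *Ukrainian Mathematical Journal* **19** (1967), 118–122.

[20] Spingarn, J., "Partial inverse of a monotone operator," *Applied Mathematics and Optimization* **10** (1983), 247–265.

[21] Themelis, A., and Patrinos, P., "SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators," *IEEE Trans. Automatic Control* **64** (2019), 4875–4890.

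[22] Zaupa, A., and Johansson, M., "An adaptive multi-parameter ADMM algorithm for embedded MPC," arXiv:2609.12992 (2026).

[23] Zhang, W., Gao, W., and Udell, M., "Operator splitting methods with online scaling," arXiv:2609.10732 (2026).
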